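\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\mathrm{d}}
\newcommand{\etal}{\textit{et al.}~}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Attitude Observation for Second Order Attitude Kinematics\\ with Every Sensor Biased}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of attitude and angular velocity from four accelerometers and a magnetometer when each of the five sensors has an unknown bias.
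For unbiased sensors, Ng, van Goor, Mahony and Hamel obtained almost global asymptotic and local exponential convergence.
Assuming bounded angular velocity and two known, constant, non-collinear reference vectors, we construct a finite-dimensional observer whose angular velocity estimate converges globally and exponentially, at any chosen rate, along every motion.
No excitation is needed, even though the biases may be unidentifiable.
Small noise or bias drift of size $\eps$ causes an error of order at most $\sqrt{\eps}$, and no uniformly exponentially convergent estimator has a better exponent.
The attitude also converges if the body persistently departs from rotation about a fixed axis, and this condition is necessary for uniform exponential attitude estimation with linear noise gain.
The observer is a Riccati filter followed by a minimisation over $\SO(3)$, which under that condition can be replaced by a singular value decomposition.
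A second observer allows arbitrary translational motion, provided the angular velocity is persistently non-constant.
\end{abstract}

\section{INTRODUCTION}
This paper is concerned with recovering the attitude and angular velocity of a rigid body from biased accelerometers and a biased magnetometer.
An accelerometer array can stand in for a gyroscope on a body that spins too fast, or is struck too hard, to carry one.
Bias is especially damaging for such an array, since an offset in angular acceleration is integrated twice, and the vector measurements that should correct the drift have offsets of their own.

Ng \etal\cite{Ng19} used four accelerometers to measure angular acceleration and designed an equivariant observer on $\SE(3)$ for the resulting second order kinematics.
Their main result \cite[Theorem 4.1]{Ng19} is almost global asymptotic and local exponential convergence, for unbiased sensors and bounded angular velocity.
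They proposed sensor bias as a topic for further work, and it is raised again in their extension to matrix Lie groups \cite{Ng20}.
The integral of an unbiased angular acceleration behaves as a gyroscope with constant bias, so the problem of \cite{Ng19} is equivalent to that of the complementary filter \cite{Mahony08}.
For that problem, global exponential convergence is known, using either an ambient vector space \cite{Batista12,Grip15,Chang18} or hybrid resets \cite{Berkane16}.
Melis \etal\cite{Melis26} recently obtained local exponential convergence from scalar measurements.
All of these designs take the attitude measurements to be unbiased.

Less is known when the vector measurements are biased.
Attitude-independent calibration exploits the constancy of the length of a field \cite{Alonso02} or of the inner product of two fields \cite{Li12}.
Grip \etal\cite{Grip12} combined an estimator of vector biases with a semiglobal attitude observer, and Spielvogel and Whitcomb \cite{Spielvogel18} gave an adaptive estimator for the biases of a nine-axis inertial unit.
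The closest result to ours is due to Martin and Sarras \cite{Martin18}.
They allow a bias on the gyroscope and on one of the two vector sensors, and prove global asymptotic and local exponential convergence under persistency of excitation.
For accelerometer arrays, extended Kalman filters have been used to exploit the centripetal terms \cite{Edwan11} and to calibrate biases \cite{Yu16}.

These methods compensate a bias by identifying it, which requires a sufficiently rich motion.
The starting point of the present paper is that the angular velocity is determined by the biased measurements even when the attitude and the biases are not.
For bounded angular velocity and sufficiently small noise, the contributions are the following.
\begin{itemize}
\item With two known constant reference vectors and every sensor biased, the angular velocity estimate converges globally, at a prescribed exponential rate, uniformly over all motions (Theorem~\ref{th:main}(a)). We know of no earlier result of this kind that dispenses with excitation.
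\item The attitude converges in the same way if the body persistently departs from rotation about a fixed axis (Theorem~\ref{th:main}(b)). The condition weakens if one vector sensor is unbiased and disappears if both are. Both results also hold with a biased gyroscope in place of the array (Corollary~\ref{cor:gyro}).
\item If the angular velocity is persistently non-constant, the biased array alone determines it, whatever the translational motion. One unbiased measurement of a persistently varying reference direction then gives the attitude (Theorem~\ref{th:array}).
\item The noise exponent in the first result is optimal, and the two conditions on the motion are necessary, in the uniform senses stated in Theorem~\ref{th:limits}.
\end{itemize}
The design uses standard tools: immersion in a state-affine system \cite{Besancon07}, a Riccati observer with forgetting \cite{Besancon96}, projection in the information metric \cite{Simon02}, and the invariants of \cite{Alonso02,Li12}.
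The main new ingredients are Lemma~\ref{lem:four} and the error estimate derived from it.

Section 2 sets out the model and assumptions.
Section 3 describes the attitudes that a change of bias can produce and lifts the system to a vector space.
The observers and their analysis are in Section 4, the lower bounds are in Section 5, and Section 6 concludes.

\section{PROBLEM FORMULATION}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\calI}$ for the $L^2$ norm on an interval $\calI$.
For $a,b\in\R^3$, set $a^\times b=a\times b$, $(a^\times)^\vee=a$ and $a\odot b=ab^\top+ba^\top$.
The attitude $R\in\SO(3)$ and the body-frame angular velocity $\Omega\in\R^3$ obey
\begin{equation}\label{eq:kin}
\dot R=R\Omega^\times,\qquad \dot\Omega=\theta,\qquad t\ge0,
\end{equation}
where the angular acceleration $\theta$ is locally integrable.

\subsection{Measurements of Angular Acceleration}
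As in \cite{Ng19}, aligned accelerometers sit at the body points $r_0=0$ and $r_i=le_i$, $i=1,2,3$.
Apart from bias and noise, they read $a_i=a+(\theta^\times+\Omega^\times\Omega^\times)r_i$, where $a$ is the specific force at the origin.
Form
\[
W=\tfrac1l\begin{bmatrix}a_1-a_0&a_2-a_0&a_3-a_0\end{bmatrix},\quad
u=\tfrac12(W-W^\top)^\vee,\quad
S=\tfrac12(W+W^\top)-\tfrac12\tr(W)I_3 .
\]
These signals are linear in the readings and do not involve $a$.
Since $\Omega^\times\Omega^\times=\Omega\Omega^\top-|\Omega|^2I_3$,
\begin{equation}\label{eq:uS}
u=\theta+\beta+\nu_u,\qquad S=\Omega\Omega^\top+B_S+\nu_S,
\end{equation}
where $\beta,B_S$ are unknown biases and $\nu_u,\nu_S$ are noise terms.
Among our observers, only that of Section~\ref{sec:array} uses $S$.

\subsection{Measurement of Orientation}
Two sensors read $y_j=R^\top\mathring y_j$, $j=1,2$, apart from bias and noise.
The reference vectors $\mathring y_j$ are constant, linearly independent, and known in direction and length.
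In \cite{Ng19} these sensors are the magnetometer and accelerometer $0$, the latter being taken to measure gravity.
Translational acceleration then counts as noise.

Let $N=\begin{bmatrix}e_1&e_2\end{bmatrix}\in\R^{3\times2}$.
Choose the inertial frame so that $\begin{bmatrix}\mathring y_1&\mathring y_2\end{bmatrix}=NU$ with $U$ upper triangular and invertible.
Then $Y=\begin{bmatrix}y_1&y_2\end{bmatrix}U^{-1}$ satisfies
\begin{equation}\label{eq:Y}
Y=X+B+\nu_Y,\qquad X:=R^\top N,\qquad \dot X=-\Omega^\times X,
\end{equation}
with an unknown bias $B\in\R^{3\times2}$.

Let $k\in\{0,1,2\}$ be the number of vector sensors known to be unbiased, and list those first.
As $U$ is triangular,
\[
BD_k=0,\qquad\text{where } D_0=0,\quad D_1=\operatorname{diag}(1,0),\quad D_2=I_2 .
\]
The case of principal interest is $k=0$.
The setting of \cite{Ng19} is $k=2$ with $\beta=0$ and no noise.

\subsection{Assumptions}
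\begin{assumption}\label{as:bounds}
There are $\bar\omega,\bar b\ge0$ and $\eps\in[0,1]$ with the following properties.
For all $t$, $|\Omega(t)|\le\bar\omega$.
The biases $\beta,B,B_S$ have norm at most $\bar b$ and are $\eps$-Lipschitz in time.
The noise terms are measurable and have norm at most $\eps$ at every time.
\end{assumption}
The observers do not use $\bar\omega$, $\bar b$ or $\eps$.
Constant biases and exact measurements correspond to $\eps=0$.

The attitude estimate requires a further condition.
For $k\le1$ it asks for $T\ge1$ and $\mu>0$ such that
\begin{equation}\label{eq:PER}
\max_{s\in[t-T,t]}|R(s)n-\mathring n|\ge\mu \tag{$\mathrm{PE}_R$}
\end{equation}
for all $t\ge T$ and all unit vectors $n,\mathring n$, where for $k=1$ only $\mathring n\perp e_1$ is considered.
For $k=2$ the condition is void, and we set $T=1$.

Since $\frac{\td}{\td t}(Rn)=R(\Omega\times n)$, condition \eqref{eq:PER} excludes prolonged rotation about a fixed axis.
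By compactness it holds whenever $\Omega$ is periodic and its values do not lie on one line through the origin, as in the simulation of \cite{Ng19}.
For $k=1$ it also holds during a steady turn about $\mathring y_1$.

We write $p\lesssim q$, or $p=O(q)$, when $|p|\le Kq$ for a constant $K$.
Such constants depend only on $\bar\omega$, $\bar b$, the design parameters $\lambda,\Pi(0)$ introduced below, and the constants $T,\mu$ of any excitation condition being assumed.

\section{SYMMETRY OF THE BIASED ATTITUDE SYSTEM}
The measurement \eqref{eq:Y} is unchanged when $(X,B)$ is replaced by $(X+C,B-C)$ for a constant matrix $C$.
The matrix $X+C$ represents an attitude precisely when $\Gamma(X+C)=0$, where
\[
\Gamma(Z):=Z^\top Z-I_2 .
\]
This section shows how little freedom that constraint leaves.

\subsection{Changes of bias}
\begin{lemma}\label{lem:four}
For every $C\in\R^{3\times2}$ with $|C|\le4$ there is a non-empty set $\calF_C\subset\R^{3\times2}$ of at most four points such that
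\[
\dist(RC,\calF_C)\le K_0\,|\Gamma(R^\top N+C)|^{1/2}\qquad\text{for all }R\in\SO(3),
\]
where $K_0$ is an absolute constant.
\end{lemma}

\begin{proof}
All constants in this proof are absolute.
Let $g(R)=|\Gamma(R^\top N+C)|=|\Gamma(N+RC)|$, and note that $g\lesssim1$.
Replace the two singular values $\sigma_i$ of $N+RC$ by $1$.
The result has orthonormal columns, so it equals $EN$ for some $E\in\SO(3)$.
Since $|\sigma_i-1|\le|\sigma_i^2-1|$,
\begin{equation}\label{eq:RC}
|RC-(E-I_3)N|\le g(R).
\end{equation}
Let $(q_0,q)$, with $q=(q_1,q_2,q_3)$, be a unit quaternion for $E$.
Rodrigues' formula gives $(E-I_3)^\top(E-I_3)=4(|q|^2I_3-qq^\top)$, and therefore
\[
M:=\tfrac14N^\top(E-I_3)^\top(E-I_3)N=
\begin{bmatrix}q_2^2+q_3^2&-q_1q_2\\-q_1q_2&q_1^2+q_3^2\end{bmatrix}.
\]
With $\zeta=q_1+\mathrm{i}q_2\in\mathbb{C}$, one has
\[
\zeta^2=M_{22}-M_{11}-2\mathrm{i}M_{12},\qquad
q_3^2=\tfrac12(\tr M-|\zeta^2|),\qquad
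q_0^2=1-|\zeta^2|-q_3^2 .
\]
Thus $q_0^2$, $\zeta^2$ and $q_3^2$ are Lipschitz functions of $M$.
Moreover $(RC)^\top RC=C^\top C$, so \eqref{eq:RC} gives $|4M-C^\top C|\lesssim g(R)$.

Let $R_*$ minimise $g$ over $\SO(3)$, and mark the corresponding quantities with a star.
For every $R$ we have $|M-M_*|\lesssim g(R)+g(R_*)\le2g(R)$.
Any two complex numbers satisfy $\min(|z-z_*|,|z+z_*|)^2\le|z^2-z_*^2|$.
Hence $(q_0,\zeta,q_3)$ lies within $O(\sqrt{g(R)})$ of one of the unit quaternions $(\pm q_{0*},\pm\zeta_*,\pm q_{3*})$.
Opposite quaternions define the same rotation, so these define at most four rotations $E_i$.
Take $\calF_C=\{(E_i-I_3)N\}$.
The claim follows from \eqref{eq:RC} and $g\lesssim\sqrt g$.
\end{proof}

\begin{remark}
Suppose that two trajectories with $\eps=0$ produce the same $Y$ on an interval, so that $X'=X+C$.
By Lemma~\ref{lem:four}, the continuous function $RC$ takes finitely many values and is therefore constant.
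This gives $\Omega^\times C=0$.
Then $\dot X'=\dot X$ reads $(\Omega'-\Omega)^\times X'=0$, whence $\Omega'=\Omega$.
The angular velocity is thus always determined, and the attitudes can differ only if $\Omega$ stays on a fixed line.
\end{remark}

\subsection{The effect of excitation}
\begin{lemma}\label{lem:pe}
Assume $|\Omega|\le\bar\omega$ and \eqref{eq:PER}.
For all $t\ge T$, all $C\in\R^{3\times2}$ and all symmetric $\Sigma\in\R^{2\times2}$,
\[
|C|+|\Sigma|\lesssim\|X^\top C+C^\top X-\Sigma\|_{[t-T,t]}+|CD_k|+|\Sigma D_k| .
\]
\end{lemma}

\begin{proof}
The case $k=2$ is trivial, so let $k\le1$.
Shift the window to $[0,T]$.
The $\sqrt2\bar\omega$-Lipschitz paths in $\SO(3)$ that satisfy \eqref{eq:PER} on this window form a compact set, by the Arzel\`a--Ascoli theorem.
By continuity and homogeneity, it is enough to show that the right-hand side cannot vanish for such a path when $(C,\Sigma)\ne0$.

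Suppose that it does.
Then $C\ne0$, and $X^\top C=N^\top RC$ has constant symmetric part $\Sigma/2$.
Write
\[
R(s)C=\begin{bmatrix}\frac12\Sigma+\alpha(s)J\\ v(s)^\top\end{bmatrix},\qquad
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},
\]
with $\alpha(s)\in\R$ and $v(s)\in\R^2$.
Then
\[
vv^\top=C^\top C-(\tfrac12\Sigma+\alpha J)^\top(\tfrac12\Sigma+\alpha J).
\]
The determinant of the left side is zero, and that of the right side is a monic quartic in $\alpha$.
So $\alpha$ takes at most four values, each of which determines $v$ up to sign.
By continuity $RC$ is constant.

Normalising a non-zero column of $C$ gives a unit vector $n$ for which $\mathring n=R(s)n$ is constant.
For $k=0$ this contradicts \eqref{eq:PER}.
For $k=1$ the first columns of $C$ and $\Sigma$ vanish, so the off-diagonal entry of $X^\top C+C^\top X=\Sigma$ gives $e_1^\top\mathring n=0$.
This again contradicts \eqref{eq:PER}.
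\end{proof}

\subsection{System lift onto a vector space}
For $x=(R,\Omega,\beta,B)$ define
\[
\xi(x)=(\Omega,\beta,B,Z,P,Q,G):=(\Omega,\ \beta,\ B,\ R^\top N+B,\ \Omega^\times B,\ \beta^\times B,\ B^\top B)\in\R^{33},
\]
where $G$ is symmetric.
Treating the seven components as independent variables, consider the dynamics and output relations
\begin{subequations}\label{eq:lift}
\begin{gather}
\dot\Omega=u-\beta,\qquad \dot Z=P-\Omega^\times Y,\qquad \dot P=u^\times B-Q,\qquad (\dot\beta,\dot B,\dot Q,\dot G)=0,\label{eq:liftdyn}\\
Y=Z,\qquad Y^\top Y-I_2=Y^\top B+B^\top Y-G,\qquad 0=BD_k,\qquad 0=GD_k .\label{eq:liftout}
\end{gather}
\end{subequations}
They have the form $\dot\xi=A(t)\xi+f(t)$ and $z(t)=H(t)\xi$, where $A,f,H,z$ are computed from the measurements.
Let $\Phi(s,t)$ denote the transition matrix of $A$.

\begin{lemma}\label{lem:lift}
Under Assumption~\ref{as:bounds}, the true trajectory $\xi(t)=\xi(x(t))$ satisfies
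\begin{equation}\label{eq:liftprop}
\dot\xi=A\xi+f+w,\quad z=H\xi+v,\quad |w|+|v|\lesssim\eps,\quad |H|\lesssim1,\quad |\Phi(s,t)|\lesssim(1+|t-s|)^2
\end{equation}
for $s,t\ge0$.
\end{lemma}

\begin{proof}
Along the true trajectory, $\dot Z=-\Omega^\times X+\dot B$ and $\dot P=\theta^\times B+\Omega^\times\dot B$, while the derivatives of $\beta,B,Q,G$ are $O(\eps)$.
Substituting $X=Y-B-\nu_Y$ and $\theta=u-\beta-\nu_u$ gives $|w|\lesssim\eps$.
The identity
\begin{equation}\label{eq:gram}
Y^\top Y-I_2-(Y^\top B+B^\top Y-B^\top B)=\Gamma(Y-B)
\end{equation}
shows that $v=(\nu_Y,\Gamma(X+\nu_Y),0,0)=O(\eps)$.
Since $Y$ is bounded, so is $H$.

In the homogeneous system $\beta,B,Q,G$ are constant.
As $|\int_s^tu|\le2\bar\omega+(\bar b+1)|t-s|$, the components $\Omega$ and $P$ grow at most linearly in $|t-s|$.
Hence $Z$ grows at most quadratically.
\end{proof}

\section{OBSERVER DESIGN}
\subsection{Proposed Observer}
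Choose any $\lambda>0$, any symmetric positive definite $\Pi(0)$ and any $\hat\xi(0)$.
The observer dynamics are
\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\hat\xi}&=A\hat\xi+f+\Pi^{-1}H^\top(z-H\hat\xi),\\
\dot\Pi&=-4\lambda\Pi-A^\top\Pi-\Pi A+H^\top H .
\end{align}
\end{subequations}
The lifted system need not be observable, so $\hat\xi$ need not converge to $\xi$.
The estimate is obtained by projecting $\hat\xi$ onto the physically meaningful states in the norm $|\eta|_\Pi=(\eta^\top\Pi(t)\eta)^{1/2}$:
\begin{equation}\label{eq:proj}
(\hat R,\hat\Omega,\hat\beta)\in\argmin_{R'\in\SO(3),\ \Omega',\beta'\in\R^3}
\big|\xi(R',\Omega',\beta',Y-R'^\top N)-\hat\xi\big|_\Pi,
\qquad \hat B=Y-\hat R^\top N .
\end{equation}
The matrix $\Pi$ remains positive definite by Lemma~\ref{lem:ric} below, so the cost is coercive in $(\Omega',\beta')$ and a minimiser exists.
Any minimiser may be used, and it is not fed back into \eqref{eq:obs}.
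For fixed $R'$ the problem is linear least squares, which leaves a minimisation over $\SO(3)$.

We also consider a \emph{closed-form variant}.
It first computes
\begin{equation}\label{eq:wahba}
\hat R\in\argmin_{R'\in\SO(3)}|Y-\hat\xi_B-R'^\top N|,
\end{equation}
where $\hat\xi_B$ is the $B$-component of $\hat\xi$, and then minimises the cost in \eqref{eq:proj} over $(\Omega',\beta')$ with $R'=\hat R$.
Problem \eqref{eq:wahba} is Wahba's problem and is solved by one singular value decomposition \cite{Markley88}.

The error bounds are expressed in terms of
\begin{equation}\label{eq:delta}
\delta(t):=e^{-\lambda t}|\hat\xi(0)-\xi(0)|+\eps .
\end{equation}

\begin{theorem}\label{th:main}
Consider \eqref{eq:kin}--\eqref{eq:Y} under Assumption~\ref{as:bounds}, with any $k\in\{0,1,2\}$, and the observer \eqref{eq:obs}, \eqref{eq:proj}.
\begin{enumerate}
\item[(a)] There are $K,\eps_0>0$, depending only on $\bar\omega,\bar b,\lambda,\Pi(0)$, such that for $\eps\le\eps_0$, every motion, every $\hat\xi(0)$ and all $t\ge0$,
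\[
|\hat\Omega-\Omega|+|\hat\beta-\beta|\le K\big(\delta(t)+\sqrt{\delta(t)}\big).
\]
\item[(b)] If \eqref{eq:PER} holds, then, with $K$ and $\eps_0$ depending also on $T$ and $\mu$,
\[
|\hat R-R|+|\hat\Omega-\Omega|+|\hat\beta-\beta|+|\hat B-B|\le K\delta(t).
\]
This bound also holds for the closed-form variant.
\end{enumerate}
\end{theorem}

We first record the usual properties of the Riccati filter (compare \cite{Besancon96}), in a form that does not presuppose observability.

\begin{lemma}\label{lem:ric}
Suppose that \eqref{eq:liftprop} holds.
The solution of \eqref{eq:obs} exists for all $t\ge0$, the matrix $\Pi$ is positive definite, $|\Pi|\lesssim1$, and $|\hat\xi-\xi|_\Pi\lesssim\delta$.
For each $\tau>0$ and every vector $\eta$, with constants depending also on $\tau$,
\begin{equation}\label{eq:window}
|\eta|\lesssim|\eta|_{\Pi}\quad(t\le\tau),\qquad\qquad
\|H(\cdot)\Phi(\cdot,t)\eta\|_{[t-\tau,t]}\lesssim|\eta|_{\Pi}\quad(t\ge\tau).
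\end{equation}
\end{lemma}

\begin{proof}
The equation for $\Pi$ is linear, and its solution satisfies
\[
\eta^\top\Pi(t)\eta=e^{-4\lambda t}\big|\Pi(0)^{1/2}\Phi(0,t)\eta\big|^2+\int_0^te^{-4\lambda(t-s)}|H(s)\Phi(s,t)\eta|^2\,\td s .
\]
Together with the bounds on $H$ and $\Phi$, this gives positivity, $|\Pi|\lesssim1$ and \eqref{eq:window}.
The equation for $\hat\xi$ is then linear with locally integrable coefficients, so its solution is global.
For $\tilde\xi=\hat\xi-\xi$, the Lyapunov function $\mathcal L=|\tilde\xi|_\Pi^2$ satisfies
\[
\dot{\mathcal L}=-4\lambda\mathcal L-|H\tilde\xi|^2+2v^\top H\tilde\xi-2\tilde\xi^\top\Pi w
\le-2\lambda\mathcal L+|v|^2+\tfrac1{2\lambda}|w|_\Pi^2 .
\]
The last two terms are $O(\eps^2)$, so $\sqrt{\mathcal L}\lesssim\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $t$ and write $\delta=\delta(t)$.
Throughout the proof, $\hat x=(\hat R,\hat\Omega,\hat\beta,\hat B)$ denotes the estimate at this fixed time, and $\eta=\xi(\hat x)-\xi(t)$.

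\medskip\noindent\emph{Step 1: the projection.}
The true triple $(R,\Omega,\beta)(t)$ is a candidate in \eqref{eq:proj}, and its lift differs from $\xi(t)$ by $O(\eps)$.
By Lemma~\ref{lem:ric} its cost is $O(\delta)$.
The minimum is no larger, so the triangle inequality gives
\begin{equation}\label{eq:eta}
|\eta|_\Pi\lesssim\delta .
\end{equation}
Put $C=B(t)-\hat B$.
The definition of $\hat B$ gives
\begin{equation}\label{eq:C}
X(t)+C=\hat R^\top N-\nu_Y(t),\qquad |C|\le2\sqrt2+1<4 .
\end{equation}
If $t\le1$, then $|\eta|\lesssim\delta$ by \eqref{eq:window}, which proves (a) for such $t$.
In Steps 2 and 3 we take $t\ge1$.

\medskip\noindent\emph{Step 2: the residuals.}
Define
\begin{equation}\label{eq:omega}
\omega(s)=\Omega(t)-\int_s^t\big(u(\sigma)-\beta(t)\big)\td\sigma,\qquad
c(s)=\hat\Omega-\Omega(t)+(t-s)\big(\hat\beta-\beta(t)\big).
\end{equation}
On $[t-1,t]$, Assumption~\ref{as:bounds} gives
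\begin{equation}\label{eq:approx}
\omega=\Omega+O(\eps),\qquad Y-B(t)=X+O(\eps),\qquad Y-\hat B=X+C+O(\eps).
\end{equation}
The solution of \eqref{eq:liftdyn} through $\xi(t)$ at time $t$ has $\Omega$-component $\omega$ and $P$-component $\omega^\times B(t)$.
The solution through $\xi(\hat x)$ has components $\omega+c$ and $(\omega+c)^\times\hat B$.
Their difference is $\Phi(s,t)\eta$, whose $Z$-component $\rho(s)$ therefore satisfies
\begin{equation}\label{eq:rho}
\dot\rho=-\omega^\times C-c^\times(Y-\hat B).
\end{equation}
The first block of $H(s)\Phi(s,t)\eta$ is $\rho$.
By \eqref{eq:gram} and \eqref{eq:approx}, the second is
$\Gamma(Y-B(t))-\Gamma(Y-\hat B)=-\Gamma(X+C)+O(\eps)$.
Thus \eqref{eq:window} and \eqref{eq:eta} yield
\begin{equation}\label{eq:res}
\|\rho\|_{[t-1,t]}+\|\Gamma(X+C)\|_{[t-1,t]}\lesssim\delta .
\end{equation}

\medskip\noindent\emph{Step 3: the angular velocity.}
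The idea is that a velocity error would force $RC$ to move, whereas Lemma~\ref{lem:four} confines $RC$ to the vicinity of four points.
Choose $h\in(0,1]$ and $\eps_0$, depending only on $\bar\omega$, with $3\bar\omega h+\eps_0\le1/8$.
Set
\[
m=\max_{[t-h,t]}|c|,\qquad F(s)=\int_t^sR(\sigma)\,c(\sigma)^\times\big(X(\sigma)+C\big)\,\td\sigma .
\]
We may assume $m>0$.
On $[t-h,t]$, equations \eqref{eq:approx} and \eqref{eq:rho} give
\[
\frac{\td}{\td s}\big[R(\rho+C)\big]=R\Omega^\times\rho-\dot F+O\big(\eps(1+m)\big).
\]
Integrate and use \eqref{eq:res}.
With the constant $F_0=R(t)(\rho(t)+C)$,
\begin{equation}\label{eq:F}
|F_0-F(s)-R(s)C|\le|\rho(s)|+O(\delta+\eps m).
\end{equation}

Next we show that $F$ moves at a speed comparable with $m$.
Since $c$ is affine, $|c|$ attains the value $m$ at an endpoint $s_*$ of $[t-h,t]$, and $|\dot c|\le2m/h$.
Let $\calI\subset[t-h,t]$ be the interval of length $\ell=h/8$ with endpoint $s_*$.
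On $\calI$ we have $|c-c(s_*)|\le m/4$.
The matrix $V=R(t)c(s_*)^\times\hat R^\top N$ satisfies $|V|\ge m$, because $\hat R^\top N$ has two orthonormal columns.
On $\calI$, the operator norm of $R(s)-R(t)$ is at most $\bar\omega h$, and \eqref{eq:C} gives $|X(s)+C-\hat R^\top N|\le\sqrt2\bar\omega h+\eps$.
Consequently
\[
|\dot F-V|\le\Big(\tfrac{\sqrt2}{4}+3\bar\omega h+\eps\Big)m\le\tfrac m2,
\qquad\text{so}\qquad
|F(s)-F(s')|\ge\tfrac m2|s-s'|\quad(s,s'\in\calI).
\]

It follows that the times in $\calI$ at which $F_0-F$ is within $m\ell/32$ of a given point have measure at most $\ell/8$.
For any non-empty set $\calF$ of at most four points, the distance from $F_0-F$ to $\calF$ is therefore at least $m\ell/32$ on half of $\calI$.
Combining this with \eqref{eq:F} and \eqref{eq:res},
\[
\frac{m\ell^2}{64}\le\int_{\calI}\dist(F_0-F,\calF)\,\td s\le\int_{\calI}\dist(RC,\calF)\,\td s+O(\delta+\eps m).
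\]
After reducing $\eps_0$, the term $O(\eps m)$ is absorbed by the left side.
Since $\hat\Omega-\Omega(t)=c(t)$ and $\hat\beta-\beta(t)=-\dot c$, we obtain
\begin{equation}\label{eq:key}
|\hat\Omega-\Omega(t)|+|\hat\beta-\beta(t)|\lesssim m\lesssim\delta+\int_{t-1}^t\dist\big(R(s)C,\calF\big)\,\td s .
\end{equation}
Take $\calF=\calF_C$.
By Lemma~\ref{lem:four}, H\"older's inequality and \eqref{eq:res}, the integral is at most $K_0\|\Gamma(X+C)\|_{[t-1,t]}^{1/2}\lesssim\sqrt\delta$.
This proves (a).

\medskip\noindent\emph{Step 4: the attitude.}
Assume \eqref{eq:PER}.
We claim that, for small $\eps_0$ and all $t\ge0$, the $B$-component of every $\chi\in\R^{33}$ satisfies
\begin{equation}\label{eq:Bcomp}
|\chi_B|\lesssim|\chi|_\Pi .
\end{equation}
For $t\le T$ this follows from \eqref{eq:window}.
For $t\ge T$, the $B$- and $G$-components of $\Phi(s,t)\chi$ are constant, so \eqref{eq:window} gives
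\[
\|Y^\top\chi_B+\chi_B^\top Y-\chi_G\|_{[t-T,t]}+|\chi_BD_k|+|\chi_GD_k|\lesssim|\chi|_\Pi .
\]
Put $\Sigma=\chi_G-B(t)^\top\chi_B-\chi_B^\top B(t)$.
Since $B(t)D_k=0$, we have $|\Sigma D_k|\lesssim|\chi|_\Pi$.
Also $Y=X+B(t)+O(\eps)$ on the window.
Lemma~\ref{lem:pe} now gives $|\chi_B|\lesssim|\chi|_\Pi+\eps|\chi_B|$, and \eqref{eq:Bcomp} follows.

Taking $\chi=\eta$ gives $|\hat B-B(t)|=|C|\lesssim\delta$.
By \eqref{eq:C}, $|(\hat R-R(t))^\top N|\lesssim\delta$.
The third row of a rotation is the cross product of the first two, so $|\hat R-R(t)|\lesssim\delta$.
The errors in $\Omega$ and $\beta$ are $O(\delta)$, by Step 1 if $t\le1$ and by \eqref{eq:key} with $\calF=\{0\}$ otherwise.

It remains to treat the closed-form variant.
Taking $\chi=\hat\xi-\xi$ in \eqref{eq:Bcomp} gives $|\hat\xi_B-B(t)|\lesssim\delta$.
The true attitude therefore has cost $O(\delta)$ in \eqref{eq:wahba}, and hence $|\hat R-R(t)|\lesssim\delta$.
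The map $\xi(\cdot)$ is Lipschitz on bounded sets, so the candidate $(\hat R,\Omega(t),\beta(t))$ has cost $O(\delta)$ in \eqref{eq:proj}.
Thus \eqref{eq:eta} holds for this variant too.
The rest of the argument used only \eqref{eq:eta} and \eqref{eq:C}, which completes the proof.
\end{proof}

\begin{remark}
Under the hypotheses of \cite{Ng19} we have $k=2$ and $\eps=0$.
Part (b) then applies to every motion with bounded angular velocity and gives global convergence at the prescribed rate $\lambda$, even if $u$ is biased.
The topological obstruction of \cite{Bhat00} does not apply, since $\hat\xi$ evolves in a vector space and the projection need not be continuous.
\end{remark}

The same argument covers the sensor suite of \cite{Grip12,Martin18}.

\begin{corollary}\label{cor:gyro}
Replace $u$ by a gyroscope measurement $\omega_y=\Omega+\beta+\nu_u$.
Delete the components $\Omega$ and $P$ from the lift, and use
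\[
\dot Z=\omega_y^\times B-Q-(\omega_y-\beta)^\times Y
\]
in \eqref{eq:liftdyn}.
Omit $\Omega'$ from the minimisation and set $\hat\Omega=\omega_y-\hat\beta$.
Then both parts of Theorem~\ref{th:main} hold.
\end{corollary}

\begin{proof}
Property \eqref{eq:liftprop} follows as before.
Here $Z$ is the only non-constant component of the homogeneous system, and it grows at most linearly.
In place of \eqref{eq:omega}, take $\omega=\omega_y-\beta(t)$ and the constant function $c=\beta(t)-\hat\beta$.
Then \eqref{eq:approx} and \eqref{eq:rho} are unchanged, and $\hat\Omega-\Omega(t)=c+\nu_u(t)$.
Both errors in \eqref{eq:key} are thus at most $m+\eps$, and the remainder of the proof is identical.
\end{proof}

\subsection{Observer for Accelerated Motion}\label{sec:array}
In free fall or aggressive flight, accelerometer $0$ does not measure gravity and \eqref{eq:Y} is unavailable.
The signals \eqref{eq:uS} remain valid.
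In this subsection we use the lift
\[
\xi=(\Omega,\beta,Z,P,Q):=(\Omega,\ \beta,\ \Omega\Omega^\top+B_S,\ \Omega\odot\beta,\ \beta\odot\beta)\in\R^{24},
\]
with the linear model
\begin{equation}\label{eq:lift2}
\dot\Omega=u-\beta,\quad \dot Z=u\odot\Omega-P,\quad \dot P=u\odot\beta-Q,\quad(\dot\beta,\dot Q)=0,\qquad S=Z .
\end{equation}
The required excitation is that, for some $T\ge1$ and $\mu>0$,
\begin{equation}\label{eq:PEO}
\|\Omega-\Omega_c\|_{[t-T,t]}\ge\mu\quad\text{for all }t\ge T\text{ and all constant }\Omega_c\in\R^3. \tag{$\mathrm{PE}_\Omega$}
\end{equation}
The attitude stage in part (b) below is a continuous-time form of Shuster's filter QUEST \cite{Shuster89}.

\begin{theorem}\label{th:array}
Consider \eqref{eq:kin}, \eqref{eq:uS} under Assumption~\ref{as:bounds} and \eqref{eq:PEO}.
Apply \eqref{eq:obs} to the model \eqref{eq:lift2}, let $\hat\Omega$ be the first component of $\hat\xi$, and define $\delta$ by \eqref{eq:delta}.
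There are $K,\eps_0>0$, depending only on $\bar\omega,\bar b,\lambda,\Pi(0),T,\mu$, such that the following hold for $\eps\le\eps_0$ and all $t\ge0$.
\begin{enumerate}
\item[(a)] $|\hat\Omega-\Omega|\le K\delta(t)$.
\item[(b)] Suppose also that an unbiased sensor reads $y=R^\top\mathring y(t)+\nu$, with $\nu$ measurable and $|\nu|\le\eps$.
Let the reference be known and measurable, with $|\mathring y|\le1$, and let the second largest eigenvalue of $\int_{t-T}^t\mathring y\mathring y^\top\td s$ be at least $\mu$ for all $t\ge T$.
For any $M(0)\in\R^{3\times3}$, set
\[
\dot M=-(\hat\Omega^\times+2\lambda I_3)M+y\mathring y^\top,\qquad
\hat R\in\argmax_{R'\in\SO(3)}\tr(R'M).
\]
Then $|\hat R-R|\le K\big(\delta(t)+e^{-\lambda t}|M(0)-R(0)^\top|\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Differentiating the lift shows that the true trajectory satisfies \eqref{eq:lift2} up to $O(\eps)$.
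Define $\omega$ by \eqref{eq:omega}, so that $u=\dot\omega+\beta(t)$ and $|\omega(s)|\lesssim1+|t-s|$.
For any $\eta$, the $\Omega$-component of $\Phi(s,t)\eta$ is $c(s)=\eta_\Omega+(t-s)\eta_\beta$.
Integration shows that the $P$-component is $\omega\odot\eta_\beta$ plus an affine function.
The $Z$-component is then
\[
\omega\odot c+p,
\]
where $p$ is a symmetric matrix polynomial of degree at most two.
Expanded in $s-t$, these polynomials have coefficients $O(|\eta|)$.
Hence \eqref{eq:liftprop} holds and Lemma~\ref{lem:ric} applies.

We claim that there is $L\ge T$, depending only on $\bar\omega,T,\mu$, such that for $t\ge L$ and all such $c,p$,
\begin{equation}\label{eq:long}
\|\Omega\odot c+p\|_{[t-L,t]}\ge\min(1,\mu/2)\max_{[t-L,t]}|c| .
\end{equation}
Normalise the maximum to $1$; it is attained at an endpoint $s_*$.
Call the left side $d$, and suppose $d\le1$.
Then $\|p\|_{[t-L,t]}\le(2\bar\omega+1)\sqrt L$.
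Rescaling to a unit interval and using equivalence of norms on quadratic polynomials gives $|\dot p|+|\dot c|\lesssim1/L$ on $[t-L,t]$, with a constant independent of $L$.
On the subinterval $\calI$ of length $T$ with endpoint $s_*$, therefore,
\[
\|\Omega\odot c(s_*)+p(s_*)\|_{\calI}\le d+O(1/L).
\]
Write the orthogonal projection of $p(s_*)$ onto $\{b\odot c(s_*):b\in\R^3\}$ as $-\Omega_c\odot c(s_*)$.
Since $|b\odot c(s_*)|\ge|b|$, the left side is at least $\|\Omega-\Omega_c\|_{\calI}\ge\mu$.
For large $L$ this proves \eqref{eq:long}.

Now take $\eta=\hat\xi(t)-\xi(t)$.
For $t\le L$, the bound follows from \eqref{eq:window}.
For $t\ge L$ we have $\omega=\Omega+O(\eps)$ on $[t-L,t]$, so \eqref{eq:window} and \eqref{eq:long} give $\max|c|\lesssim\delta+\eps\max|c|$.
For small $\eps_0$ it follows that $|\hat\Omega-\Omega|=|c(t)|\lesssim\delta$.

(b) Let $\dot\Lambda=-2\lambda\Lambda+\mathring y\mathring y^\top$ with $\Lambda(0)=I_3$.
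This matrix is positive definite and bounded, and its second largest eigenvalue is at least $\kappa=e^{-2\lambda T}\min(1,\mu)$.
The error $\tilde M=M-R^\top\Lambda$ satisfies
\[
\dot{\tilde M}=-(\hat\Omega^\times+2\lambda I_3)\tilde M+(\Omega-\hat\Omega)^\times R^\top\Lambda+\nu\mathring y^\top .
\]
Since $\hat\Omega^\times$ is skew-symmetric, part (a) gives $|\tilde M|\lesssim\delta+e^{-2\lambda t}|\tilde M(0)|$.
Let $\hat RR^\top$ be the rotation through $\varphi$ about a unit vector $n$, so that $|\hat R-R|^2=4(1-\cos\varphi)$.
Then
\[
\tfrac\kappa4|\hat R-R|^2\le(1-\cos\varphi)(\tr\Lambda-n^\top\Lambda n)=\tr\big((I_3-\hat RR^\top)\Lambda\big)\le\tr\big((\hat R-R)\tilde M\big),
\]
where the last step uses $\tr(\hat RM)\ge\tr(RM)$.
Hence $|\hat R-R|\le4|\tilde M|/\kappa$.
\end{proof}

\section{LIMITS OF PERFORMANCE}
An \emph{estimator started at $t_0$} is any rule that assigns an estimate at time $t\ge t_0$ to the signals $(u,S,Y)$ on $[t_0,t]$.
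It need not be continuous or finite-dimensional.
The lower bounds below use only constant biases.

\begin{theorem}\label{th:limits}
Let $K,\lambda>0$ and $\eps_0\in(0,1]$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $k\le1$ and $\gamma>1/2$.
No estimator started at $0$ satisfies $|\hat\Omega-\Omega|\le K(e^{-\lambda t}+\eps^\gamma)$ for all $t$, all $\eps\le\eps_0$ and all trajectories obeying Assumption~\ref{as:bounds} with $\bar\omega=1$ and $\bar b=2$.
\item[(b)] Let $k\le1$, and let the motion $R(\cdot)$ violate \eqref{eq:PER} for every $T,\mu$.
Consider the motions $ER(\cdot)$ with $E\in\SO(3)$ constant, where $Ee_1=e_1$ if $k=1$.
There is no family of estimators, one for each $t_0\ge0$, whose attitude error is at most $K(e^{-\lambda(t-t_0)}+\eps)$ for all these motions, all biases of norm at most $2$ and all noise of size $\eps\le\eps_0$.
\item[(c)] Let $|\Omega|\le\bar\omega$, let $\theta$ be bounded, and let \eqref{eq:PEO} fail for every $T,\mu$.
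There is no family of estimators using only $(u,S)$ whose angular velocity error is at most $K(e^{-\lambda(t-t_0)}+\eps)$ for both angular velocities $\Omega$ and $\Omega+e_1$, all biases of norm at most $2\bar\omega+1$ and all noise of size $\eps\le\eps_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we give two trajectories with identical measurements on a window.
The first has no bias or noise, and the noise of the second is set to zero outside the window.

(a) For small $\eps>0$, let $t_1=\lambda^{-1}\log(1/\eps)$ and $\sigma=\sqrt\eps/t_1$.
Take $R_1=\exp(\sigma te_1^\times)$ and $R_2=\exp((\pi-\sigma t)e_1^\times)$.
Their angular velocities are $\pm\sigma e_1$, so they produce the same $u$ and $S$.
Moreover,
\[
R_1^\top N-R_2^\top N=\begin{bmatrix}0&2e_2\end{bmatrix}+\begin{bmatrix}0&2(\cos\sigma t-1)e_2\end{bmatrix}.
\]
Assign the first term to $R_2$ as bias and the second as noise.
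On $[0,t_1]$ the noise is at most $\sigma^2t_1^2=\eps$, and the measurements coincide.
The proposed bound at time $t_1$ would give $\lambda\sqrt\eps/\log(1/\eps)=\sigma\le K(\eps+\eps^\gamma)$, which fails as $\eps\to0$.

(b) Fix $\varphi=\min\{1/(8K),\eps_0/4\}$ and take $T\ge1$ with $2Ke^{-\lambda T}<\sin\varphi$.
There are a window $[t_0,t_0+T]$ and unit vectors $n,\mathring n$ such that $|Rn-\mathring n|<\varphi$ on the window, with $\mathring n\perp e_1$ if $k=1$.
Tilt $\mathring n$ away from the $e_3$-axis through an angle of at most $\varphi$, staying in $e_1^\perp$ if $k=1$.
This gives a unit vector $n'$ with $|n'-\mathring n|\le\varphi$ for which $v=N^\top n'$ has $|v|\ge\sin\varphi$.

Define a rotation by $E^\top=(I_3-2n'n'^\top)(I_3-2e_3e_3^\top)$.
Then $E^\top N=N-2n'v^\top$, so $|ER-R|\ge2|v|$ and
\[
R^\top N=(ER)^\top N+2nv^\top+2(R^\top n'-n)v^\top .
\]
Assign the bias $2nv^\top$ to $ER$, and regard the last term as noise of size $\eps=4\varphi|v|\le\eps_0$.
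If $k=1$, then $Ee_1=e_1$ and the first column of the bias vanishes, as required.
The motions $R$ and $ER$ have the same angular velocity, so all measurements coincide on the window.
The proposed bound gives
\[
|v|\le K(e^{-\lambda T}+4\varphi|v|)\le Ke^{-\lambda T}+|v|/2,
\]
which contradicts the choice of $T$.

(c) Choose $T\ge1$ and $\eps\in(0,\eps_0]$ with $2K(e^{-\lambda T}+\eps)<1$.
There are windows of length $T$ on which $\Omega$ is arbitrarily close to a constant in $L^2$.
Since $\Omega$ is Lipschitz, there is one, say $[t_0,t_0+T]$, on which $|\Omega-\Omega(t_0)|\le\eps/2$.
On this window
\[
(\Omega+e_1)(\Omega+e_1)^\top-\Omega\Omega^\top=\big[\Omega(t_0)\odot e_1+e_1e_1^\top\big]+(\Omega-\Omega(t_0))\odot e_1 .
\]
The bracket is cancelled by a constant bias of norm at most $2\bar\omega+1$, and the last term by noise of size $\eps$.
The signals $(u,S)$ then coincide, while the angular velocities differ by a unit vector.
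This contradicts the choice of $T$ and $\eps$.
\end{proof}

Conversely, \eqref{eq:PER} is preserved by the rotations $E$ in (b), \eqref{eq:PEO} is preserved by adding $e_1$, and both persist after a shift of the starting time.
When they hold, Theorems~\ref{th:main}(b) and \ref{th:array}(a) with $\hat\xi(t_0)=0$ and $\Pi(t_0)=I$ supply the families in question for suitable $K$ and $\eps_0$.
Each condition is therefore necessary and sufficient for the corresponding uniform estimate.

\section{CONCLUSIONS}
For bounded angular velocity, the convergence theorem of \cite{Ng19} has been extended, with a different observer, to unknown biases of any size on every sensor, and the convergence is global and exponential at a prescribed rate.
The angular velocity requires no excitation, and its error under small noise has the best possible exponent.
With both vector sensors biased, the attitude admits a uniform exponential estimate with linear noise gain exactly when the body persistently departs from rotation about a fixed axis.

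The price is computation.
The main observer carries a Riccati equation for a state of dimension $33$, and without excitation it needs a non-convex minimisation over $\SO(3)$.
The constants have not been optimised, and no simulations are reported.
It remains open whether a constant-gain observer can achieve Theorem~\ref{th:main}(a), and how much of that result survives unknown scale factors and misalignments.

\end{document}
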